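# ONLINE KNOWLEDGE DISTILLATION LEARNS FROM POLYNOMIALLY FEWER LABELS THAN TRAINING ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models that distill from one another during training often outperform the same models trained alone, even when all of them see the same labels. We prove that this advantage can be a polynomial factor in the number of labels. We study binary classification in a Gaussian single-index model of dimension $d$ and odd generative exponent $k\ge3$. A model trained alone by one-pass spherical SGD stays at chance level for $\tilde\Omega(d^{k-1})$ labels, whatever its loss and stepsizes. In contrast, $\tilde O(d^{(k-1)/2})$ independently initialized copies that share this label stream and distill from their average prediction all recover the hidden direction from $\tilde O(d^{k/2+\varepsilon})$ labels, for any $\varepsilon>0$. The exponent $k/2$ matches the statistical-query lower bound. The algorithm uses uniform ensemble weights, a constant stepsize and trade-off factor, standard losses including cross-entropy with KL distillation, and polynomially many unlabeled inputs from the training distribution. The proof shows that the feedback between peers amplifies a signal too weak for any one of them to follow.

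## 1 INTRODUCTION

Knowledge distillation trains a student on the predictions of a teacher (Hinton et al., 2015). In online distillation the teacher is an ensemble of peers that are themselves still learning (Anil et al., 2018; Zhang et al., 2018).

When peers hold different data, they can pass information to each other. However, Zhang et al. (2018) observed gains for identical models trained on identical minibatches. In that setting no peer has extra data, extra capacity or a head start. We ask whether such peers can learn a task that none of them can learn alone, and how many labels they can save.

**Overview of the setting.** Inputs are $x\sim\mathcal N(0,I_d)$, and labels $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=g(\theta^*\cdot x)$ for an unknown unit vector $\theta^*$. Each of $N$ nodes uses the classifier

$$h_\theta(x):=\Big(\tfrac{1+p(\theta\cdot x)}2,\ \tfrac{1-p(\theta\cdot x)}2\Big),\qquad\|\theta\|=1,$$

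where $p:\mathbb R\to[-1,1]$ is fixed. The initial parameters are independent and uniform on the sphere.

In round $t$, **all nodes receive the same fresh labeled example** $(x_t,y_t)$. They also receive a fresh reference batch $\mathcal R_t$ of $B$ unlabeled inputs from $\mathcal N(0,I_d)$. Node $i$ takes one spherical gradient step of size $\eta$ on

$$\rho\,\ell\big(h_\theta(x_t),e_{y_t}\big)+\frac{1-\rho}{B}\sum_{x\in\mathcal R_t}\ell^{\rm kd}\Big(h_\theta(x),\frac1N\sum_{j=1}^Nh_{\theta_j^t}(x)\Big).\tag{1}$$

Here $e_y$ is the one-hot label. Each of $\ell$ and $\ell^{\rm kd}$ is either the squared Euclidean distance or $\mathrm{KL}(\text{target}\,\|\,\text{student})$. This is the composite-loss procedure of Anonymous (2027) with uniform weights and one local step, run in one pass on the sphere. After $T$ rounds the whole network has used $T$ labels.

**Existing analysis of online distillation.** Convergence analyses study stationarity and consensus (Bistritz et al., 2020; Cho et al., 2023; Fang et al., 2026). Kernel analyses quantify the benefit of pooling different datasets (Park et al., 2024). Anonymous (2027) bounds the test risk of the trained models under a Polyak–Łojasiewicz condition, treating the motion of the teachers as an error term. That bound contains the additive term $(1-\rho)/\rho$, so it is vacuous for $\rho\le1/2$. None of these results separates online distillation from training alone on the same labels.

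**Existing analysis of feature learning.** For a link of exponent $k\ge3$, one-pass SGD needs about $d^{k-1}$ labels (Ben Arous et al., 2021). Algorithms designed for the problem reach about $d^{k/2}$ by smoothing the loss, taking partial traces or averaging parameters (Damian et al., 2023; 2024; Wei et al., 2026). Online distillation does none of these explicitly, since its nodes exchange only predictions.

**Our contributions.**

- We prove that online distillation recovers $\theta^*$ at every node from $\tilde O(d^{k/2+\varepsilon})$ labels (Theorem 1). It needs no warm start, schedule or Polyak–Łojasiewicz condition.
- We prove that training alone needs $\tilde\Omega(d^{k-1})$ labels for every loss and every adaptive stepsize schedule (Theorem 2). The gap is a factor of nearly $d^{k/2-1}$, and restarts do not close it (Corollary 1).
- We identify the source of the gain. The coupled dynamics have an unstable collective mode, along which the nodes' signals add up while their gradient noise largely cancels.

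## 2 GENERALIZATION ANALYSIS

In this section, we state the guarantee for online distillation. We then compare it with training alone and with the computational lower bound.

### 2.1 Label Complexity Bound

Let $Z$ and $Z_q$ be standard Gaussians with correlation $q$. A function is *regular* if it is smooth and it and all its derivatives have polynomial growth. The *exponent* of $f$ is the least $n\ge0$ with $\mathbb E[f(Z)Z^n]\ne0$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-d^{-\omega(1)}$.

Against a target of mean $\bar y\in[-1,1]$, the derivative of $\ell$ in $z=\theta\cdot x$ is $-(\bar y-p(z))\alpha(z)$. Here $\alpha=p'$ for the squared loss and $\alpha=p'/(1-p^2)$ for KL. Let $\chi$ be the corresponding function for $\ell^{\rm kd}$. These functions do not depend on $d$. Define

$$\psi(q):=\mathbb E[g'(Z)\alpha(Z_q)],\qquad\kappa(q):=\mathbb E[p'(Z)\chi(Z_q)].$$

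**Assumption 1.** *The link $g$ is regular, and its exponent $k\ge3$ is odd.*

**Assumption 2.** *The function $p$ is odd, $p,\alpha,\chi$ are regular, and $\alpha$ has exponent $k-1$.*

**Assumption 3.** *There are $c,C>0$ and an even $s\in[0,k-1]$ such that $\psi(q)\ge cq^{k-1}$ and $cq^s\le\kappa(q)\le Cq^s$ on $[-1,1]$.*

For binary labels, $k$ is the generative exponent of Damian et al. (2024). Given Assumption 1, the other two assumptions hold in each of the following cases (Appendix C.4).

- **(E1)** The link $g$ is odd, $p=g$, and both losses are squared.
- **(E2)** The link $g$ is odd, $p=\tanh(bg)$ for a small constant $b>0$, and both losses are KL.
- **(E3)** The link $g$ is arbitrary, $p=\tanh(b\,\mathrm{He}_k)$ with $b\,\mathbb E[g\,\mathrm{He}_k]>0$, the loss $\ell$ is KL, and $\ell^{\rm kd}$ is either loss. Here $\mathrm{He}_k$ is the Hermite polynomial.

Let $\kappa_0:=\lim_{q\to0}\kappa(q)/q^s$.

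**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $0<\varepsilon<1/2$. Let*

$$N=\lceil d^{(k-1)/2}\log^6d\rceil,\qquad B\ge d^{2k},\qquad T=\lceil d^{k/2+\varepsilon}\log^3d\rceil,$$

*and choose $\eta,\rho$ so that*

$$\eta\rho=d^{-(k+2)/4-\varepsilon},\qquad\eta(1-\rho)=\kappa_0^{-1}d^{(s-k)/2-\varepsilon}\log^3d.$$

*Then w.o.p. every node satisfies $\langle\theta_i^T,\theta^*\rangle\ge1-2/\log d$.*

The proof is given in Appendix C.3.1. For comparison, the next theorem covers the case $\rho=1$ with any link $p$, loss and stepsizes. Write $P_\theta:=I-\theta\theta^\top$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\theta^0$ be uniform on the sphere, and let $\theta^{t+1}$ be the normalization of*

$$\theta^t+\Gamma_t(\theta^t\cdot x_t,y_t)\,P_{\theta^t}x_t,$$

*where $\Gamma_t$ is any measurable real function chosen from the history before round $t$. Then w.o.p.*

$$|\langle\theta^t,\theta^*\rangle|\le\frac{\log^2d}{\sqrt d}\qquad\text{for all }t\le\frac{d^{k-1}}{\log^{4k}d}.$$

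The proof is given in Appendix C.3.2.

**Interpretation.** Training passes through three stages without any change in the hyperparameters.

1. *Amplification.* Because $k$ is odd, every node has a tiny drift toward $\theta^*$. Because the nodes are nearly orthogonal, the same example gives them nearly uncorrelated noise. Their mean parameter is small, but its direction has overlap of order $d^{-1/4}$ with $\theta^*$, compared with $d^{-1/2}$ for one node. Distillation makes this mean grow exponentially.
2. *Synchronization.* The nodes gather around the amplified direction. They may do so at very different speeds, so we control this stage through invariant inequalities.
3. *Recovery.* An overlap of order $d^{-1/4}$ is enough for the supervised gradient to finish within the label budget.

### 2.2 Comparing Theorem 1 against Theorem 2

We use the classification error and the total variation risk of Anonymous (2027). For a predictor with mean $\bar p(x)$, the latter is $\frac12\mathbb E|\bar p(x)-g(\theta^*\cdot x)|$.

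**Corollary 1.** *In cases (E1) and (E2), with the $T$ labels of Theorem 1, the following hold w.o.p.*

1. *Under online distillation, every node has classification error within $O(1/\sqrt{\log d})$ of the Bayes error. In case (E1), its total variation risk is $O(1/\sqrt{\log d})$.*
2. *Among polynomially many models trained alone as in Theorem 2, every one has error $1/2-o(1)$. Every convex combination of their predictions has total variation risk at least $\frac12\mathbb Eg(Z)^2-o(1)$.*

Diversity of the initial parameters is essential. If all nodes start at the same point, each always equals its teacher, and Theorem 2 applies.

### 2.3 Comparing Theorem 1 against the Computational Lower Bound

Damian et al. (2024) prove that, for generative exponent $k$, an algorithm making polynomially many queries to the oracle $\mathrm{VSTAT}(n)$ needs $n=\Omega(d^{k/2})$ to achieve constant overlap with $\theta^*$. They also give a matching low-degree bound. Unlabeled Gaussian inputs do not affect these bounds, since an algorithm can generate them itself. Online distillation therefore attains the label exponent believed optimal for polynomial-time algorithms.

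## 3 CONCLUSION

Online distillation can reduce label complexity by a polynomial factor without a stronger teacher or additional labeled data. In single-index classification with odd exponent, it closes the gap between one-pass SGD and the statistical-query threshold, up to $d^\varepsilon$.

The saving is in labels. It costs polynomially many nodes and unlabeled inputs, and we have not optimized $B$. The results do not cover even $k$, a bounded number of nodes or sparse graphs. They also make no comparison with multi-pass training or offline distillation.

## A RELATED WORKS

### A.1 Provable Benefits of Distillation

Allen-Zhu & Li (2023) prove accuracy gains from distilling trained models on multi-view data. Panigrahi et al. (2025) show that checkpoints of a successful teacher speed up a student on sparse parity. In both works, a teacher first learns useful features on its own. In our setting, Theorem 2 rules this out for every peer.

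### A.2 Smoothing and Replicas

The idea that averaging gradients over nearly orthogonal replicas improves the signal-to-noise ratio is due to Biroli et al. (2020). Their partly heuristic analysis of tensor PCA already contains the scales $d^{(k-1)/2}$ and $d^{-1/4}$ that appear here. Their algorithm resamples replicas around an explicitly maintained center. Related rigorous methods use smoothing (Anandkumar et al., 2017; Damian et al., 2023) or time-averaged Langevin dynamics (Wei et al., 2026).

We do not improve the label complexity of these specialized methods. Our result is that the feedback in (1) performs the same computation through predictions alone. This holds even in the standard cases (E1) and (E2), where the attraction between two peers vanishes to order $k-1$ at orthogonality.

### A.3 Proof Techniques

We use the drift and martingale decomposition of Ben Arous et al. (2021). For our label model, Theorem 2 removes the stepsize restriction from their lower bound. Barzilai & Shamir (2026) give related bounds for non-spherical SGD. Invariant cones are a standard tool for deterministic consensus on spheres (see Geshkovski et al., 2023). Lemma 7 gives a version that tolerates noise under strong coupling.

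## B ONLINE DISTILLATION ALGORITHM

Set $\gamma:=\eta\rho$, $\lambda:=\eta(1-\rho)$, $\beta:=p\alpha$ and $G(z,y):=y\alpha(z)-\beta(z)$. The functions $\alpha,\chi,\psi,\kappa$ are even, and $\beta$ is odd.

**Algorithm 1.** For $t=0,\dots,T-1$, each node $i$ performs the following steps.

1. Compute the supervised step $v_i:=v(\theta_i^t)$, where $v(\theta):=\gamma\,G(\theta\cdot x_t,y_t)P_\theta x_t$.
2. Exchange predictions on $\mathcal R_t$ and compute
$$u_i:=\frac\lambda B\sum_{x\in\mathcal R_t}\Big(\frac1N\sum_jp(\theta_j^t\cdot x)-p(\theta_i^t\cdot x)\Big)\chi(\theta_i^t\cdot x)P_{\theta_i^t}x.$$
3. Set $\theta_i^{t+1}:=(\theta_i^t+v_i+u_i)/\sqrt{1+\|v_i+u_i\|^2}$.

## C MATHEMATICAL DETAILS

Let $L:=\log d$. Constants $c,C$ and those in $O(\cdot)$ do not depend on $d$. We write $X=\tilde O(b)$ if $\|X\|\le L^Cb$ w.o.p., uniformly over nodes and rounds. We write $\mathbb E_t$ for expectation given the history before round $t$, and a superscript $+$ for the next round.

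We use Bernstein's inequality for Hilbert-valued martingales (Pinelis, 1994). If the differences are $\tilde O(b)$ and their conditional variances sum to $\tilde O(V)$, then the partial sums are $\tilde O(\sqrt V+b)$. All variables below have polynomially bounded moments. Hence truncation errors are negligible, and $\tilde O$ bounds pass to conditional expectations.

The symbol $\operatorname{av}_j$ denotes $\frac1N\sum_j$, omitting values of $j$ equal to another node index in the summand. We set $\operatorname{rms}_jw_j:=(\operatorname{av}_jw_j^2)^{1/2}$. Define

$$\delta:=d^{-\varepsilon/2},\quad\sigma:=\gamma\sqrt d=\delta^2d^{-k/4},\quad\tau:=d^{k/2+\varepsilon}L^{-3},\quad r_0:=N^{-1/2},\quad\nu_0:=d^{1/4}r_0.$$

The parameters of Theorem 1 satisfy

$$\begin{gathered}T\sim\tau L^6,\qquad T\sigma^2=\tilde O(\delta^2),\qquad\sqrt d\,\sigma\le1,\qquad\sigma=\tilde O(\delta r_0),\qquad\nu_0\le d^{-1/4}\le\delta,\\ \gamma\tau=d^{(k-2)/4}L^{-3}\sim d^{(k-2)/2}\nu_0,\qquad\lambda=\frac{d^{s/2}}{\kappa_0\tau},\qquad\gamma+\lambda=\tilde O(\delta^2d^{-1/2}).\end{gathered}$$

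We use these relations throughout. Finally, let $m_i:=\langle\theta_i,\theta^*\rangle$ and $q_{ij}:=\langle\theta_i,\theta_j\rangle$.

### C.1 Lemmas and Proofs for the Amplification Stage

In the orthonormal Hermite basis, $\mathbb E[f(Z)f_1(Z_q)]=\sum_n\hat f_n\hat f_{1,n}q^n$. In particular, $\psi(q)=\psi_0q^{k-1}+O(q^{k+1})$ with $\psi_0>0$. If $f$ has exponent at least $n$ and $\|\theta\|=1$, then $n$ Gaussian integrations by parts give

$$|\mathbb E[f(\theta\cdot x)\Psi(x)]|\le\|f\|_2\,\|\partial_\theta^n\Psi\|_2.\tag{2}$$

Here $\partial_\theta$ differentiates in $x$ along $\theta$, and the norms are Gaussian $L^2$ norms.

**Lemma 1.** *Let $\theta,\theta',b$ be unit vectors determined before round $t$. Let $m,m'$ be the overlaps of $\theta,\theta'$ with $\theta^*$, and let $q=\langle\theta,\theta'\rangle$.*

*(a) We have $\mathbb E_tv(\theta)=\gamma\psi(m)P_\theta\theta^*$, $v(\theta)=\tilde O(\sigma)$ and $\langle v(\theta),b\rangle=\tilde O(\gamma)$.*

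*(b) We have*
$$\mathbb E_t\langle v(\theta),v(\theta')\rangle=\sigma^2\Big[\kappa_\beta(q)+O\big(|q|^{k-1}+(|m|+|m'|+d^{-1/2})^k\big)\Big].$$
*The function $\kappa_\beta$ is odd, $|\kappa_\beta(q)|\le C|q|$, and each of its derivatives on $[-\frac12,\frac12]$ is bounded uniformly in $d$.*

*(c) We have $u_i=\lambda F_i+\tilde O(d^{-k/2}/T)$, where $F_i:=\operatorname{av}_j\kappa(q_{ij})(\theta_j-q_{ij}\theta_i)$.*

*Proof.* The means in (a) and (c) follow from Stein's identity in the directions orthogonal to the student. The size bounds in (a) are Gaussian tail bounds. The sampling error in (c) is $\tilde O(\lambda\sqrt{d/B})$.

For (b), put $z=\theta\cdot x$, $z'=\theta'\cdot x$ and $\Pi=\langle P_\theta x,P_{\theta'}x\rangle/d$. Expand $\mathbb E[G(z,y)G(z',y)\Pi]$, and define $\kappa_\beta(q):=\mathbb E[\beta(z)\beta(z')\Pi]$. Integrating out the coordinates orthogonal to $\theta,\theta'$ gives $\kappa_\beta=(1-2/d)b_1+b_2/d$, for fixed odd functions $b_1,b_2$ that are smooth on $(-1,1)$.

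We have $\|\partial_\theta\Pi\|_2\le|q|/d$ and $\partial_\theta^2\Pi=0$. Thus (2) bounds $\kappa_\beta$ by $C|q|$, and it bounds the $\alpha(z)\alpha(z')$ term by $C|q|^{k-1}$. The remaining terms contain one factor $y$, so we apply (2) to $g$ with $n=k$. Each derivative of $z$ or $z'$ along $\theta^*$ contributes $m$ or $m'$. The first two derivatives of $\Pi$ have norm $O(1/d)$, and the higher ones vanish. ∎

Let $\omega_i^t$ be the *solo run* of node $i$. It has the same initialization and labeled examples as $\theta_i^t$, but takes only the steps $v(\omega_i^t)$. Set $\omega_*:=\theta^*$ and $\tilde Q_{il}:=\sqrt d\langle\omega_i,\omega_l\rangle$ for $l\ne i$, including $l=*$.

Suppose $\theta$ takes a supervised step. Suppose $b$ either takes one too, with $v_b=v(b)$, or is fixed, with $v_b=0$. Then $U=\sqrt d\langle\theta,b\rangle$ becomes

$$U^+=\frac{U+I_1+I_2}{\sqrt{(1+\|v(\theta)\|^2)(1+\|v_b\|^2)}},\quad I_1:=\sqrt d\big(\langle v(\theta),b\rangle+\langle\theta,v_b\rangle\big),\quad I_2:=\sqrt d\langle v(\theta),v_b\rangle.\tag{3}$$

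**Lemma 2.** *For $t\le T$ and $l\ne i$, including $l=*$, the following hold w.o.p.*

*(a) We have $|\tilde Q_{il}^t|\le2L$ and $\tilde Q_{il}^t-\tilde Q_{il}^0=\tilde O(\delta)$.*

*(b) For each fixed polynomial $\pi$, we have $\operatorname{av}_j\pi(\tilde Q_{ij},\tilde Q_{jl})=\mathbb E\pi(Z,Z_0)+\tilde O(\delta)$.*

*(c) Simultaneously for all scalars $w_j$ and vectors $b$,*
$$\operatorname{av}_jw_j\omega_j=\tilde O(\sqrt\delta\,d^{-1/4}\operatorname{rms}_jw_j),\qquad\operatorname{rms}_j\langle\omega_j,b\rangle=\tilde O(\sqrt\delta\,d^{-1/4}\|b\|).$$

*Proof.* Initially all $|\tilde Q_{il}|\le L$ w.o.p. While they are all at most $2L$, Lemma 1 and (3) show that their increments are $\tilde O(\sigma)$, with means $\tilde O(\sigma^2+\sigma d^{-(k-1)/2})$. The total change is therefore $\tilde O(\delta+\nu_0)$. This proves (a).

At $t=0$, condition on $\omega_i,\omega_l$. The summands in (b) are then independent, with means $\mathbb E\pi(Z,Z_0)+\tilde O(d^{-1/2})$. Concentration gives (b) at $t=0$, and (a) extends it to all $t$.

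Since $N\ge d$, the matrix $(\langle\omega_i^0,\omega_j^0\rangle/N)_{ij}$ has operator norm $O(1/d)$ w.o.p. This is the standard bound for sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). By (a), the norm at time $t$ is $\tilde O(\delta d^{-1/2})$, which gives (c). ∎

The next lemma shows that odd statistics of the solo runs cancel as well as they would for independent runs, although the runs share their data.

Call $f:\mathbb R^n\to\mathbb R$ *admissible* if it is smooth, $f(-U)=-f(U)$, and $f$ and each of its derivatives are bounded by polynomials independent of $d$. A *probe* is a solo run, the vector $\theta^*$, or $\xi/\sqrt d$ for an independent standard Gaussian vector $\xi$. For a fixed number of distinct probes $b_1,\dots,b_n$, set

$$U_j:=\big(\sqrt d\langle\omega_j,b_a\rangle\big)_{a\le n},\qquad A_t:=\operatorname{av}_jf(U_j^t).$$

**Lemma 3.** *Let $f$ be admissible.*

*(a) If $\theta^*$ is not a probe, then $A_0=\tilde O(r_0)$ and $A_t-A_0=\tilde O(\delta r_0)$.*

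*(b) If $b_n=\theta^*$, then $A_t=\Sigma_t+\tilde O(\delta\nu_0)$, where*
$$\Sigma_t:=\sigma\sum_{t'<t}\operatorname{av}_j\partial_nf(U_j^{t'})\,\psi(\langle\omega_j^{t'},\theta^*\rangle).$$

*Proof.* The initial vectors have independent symmetric signs, so $A_0=\tilde O(r_0)$. Put $\Sigma_t=0$ in case (a). In case (b), $\Sigma_t=\tilde O(\nu_0)$.

Suppose that all averages of the type under consideration are $\tilde O(D)$, where $D\ge r_0$. This is true for $D=1$. We will show that

$$A_t-A_0=\Sigma_t+\tilde O(\delta D).\tag{4}$$

We may then replace $D$ by $r_0+\delta D$ in (a), or by $\nu_0+\delta D$ in (b). Since $\delta$ is a negative power of $d$, finitely many repetitions prove the lemma.

*Expansion.* Write $z_j=\omega_j\cdot x_t$, $z_a=b_a\cdot x_t$ and $G_j=G(z_j,y_t)$. Put $G_a=G(z_a,y_t)$ for moving probes and $G_a=0$ otherwise. In coordinate $a$, the terms in (3) are

$$I_1=\sigma G_j\Big(z_a-\frac{z_jU_j^a}{\sqrt d}\Big)+\sigma G_a\Big(z_j-\frac{z_aU_j^a}{\sqrt d}\Big),\qquad I_2=\sqrt d\,\sigma^2G_jG_a\frac{\|x_t\|^2+\tilde O(1)}d.$$

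Let $I_3:=-\frac12U_j^a(\|v(\omega_j)\|^2+\|v_{b_a}\|^2)$. Since $\sigma^3+d\sigma^4=\tilde O(\sigma^2r_0)$, Taylor's theorem gives

$$f(U_j^+)-f(U_j)=\nabla f\cdot(I_1+I_2+I_3)+\tfrac12\nabla^2f[I_1,I_1]+\nabla^2f[I_1,I_2]+\tilde O(\sigma^2r_0).$$

Substitute $G_j=y_t\alpha(z_j)-\beta(z_j)$, and call a term *balanced* if it has an even number of factors $\alpha(z_j)$. A balanced term is a factor independent of $j$ times an admissible function of $(U_j,z_j)$. The fresh vector $x_t/\sqrt d$ is itself an independent Gaussian probe. Averaging a balanced term over $j$ therefore gains a factor $\tilde O(D)$.

For unbalanced terms we use the Hermite expansion and Lemma 2(a). If $w_j=\tilde O(1)$ is determined before round $t$ and $\varphi$ has exponent at least $n'$, then

$$\mathbb E_t\big(\operatorname{av}_jw_j\varphi(z_j)\big)^2=\tilde O(N^{-1}+d^{-n'/2}).\tag{5}$$

*Fluctuation.* The unbalanced parts of $I_1$ and of the leading part of $I_2$ are multiples of $\alpha(z_j)$ with coefficient $\tilde O(\sigma)$, or of $z_j\alpha(z_j)$ with coefficient $\tilde O(\sigma/\sqrt d)$. These functions have exponents $k-1$ and $k-2$, so (5) bounds their conditional second moments by $\tilde O(\sigma^2r_0^2)$. The balanced parts average to $\tilde O(\sigma D)$, and everything else is $\tilde O(\sigma^2)$.

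Thus the increments of $A_t$ are $\tilde O(\sigma)$ and have conditional variance $\tilde O(\sigma^2D^2)$. The martingale part is $\tilde O(\delta D)$.

*Drift.* We treat the terms in turn.

- By Lemma 1(a), the mean of $\nabla f\cdot I_1$ gives the increment of $\Sigma_t$, with error $\tilde O(\sigma d^{-k/2})$. These errors sum to $\tilde O(d^{-k/4})=\tilde O(\delta r_0)$.
- By Lemma 1(b), $\mathbb E_tI_2=\sigma^2[\sqrt d\,\kappa_\beta(U_j^a/\sqrt d)+\tilde O(d^{-(k-2)/2})]$. The first term in brackets, multiplied by $\partial_af$, is admissible after a smooth even cutoff at $|U^a|=\sqrt d/2$. Also $d^{-(k-2)/2}=\tilde O(r_0)$, because $k\ge3$.
- In $\nabla f\cdot I_3+\frac12\nabla^2f[I_1,I_1]$, the unbalanced terms from $G_j^2$ are $\sigma^2y_t(\alpha\beta)(z_j)$ times a quadratic in $x_t$. Apply (2) to $g$. At least $k-2$ derivatives fall on $z_j$, so their mean is $\tilde O(\sigma^2d^{-(k-2)/2})$.
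- The other unbalanced terms in that expression are multiples of
$$\sigma^2\alpha(z_j)\big(\alpha(z_a)-y_t\beta(z_a)\big)\langle P_{\omega_j}x_t,b_{a'}\rangle\langle P_{b_a}x_t,\omega_j\rangle.$$
Replace $y_t$ by $g(\theta^*\cdot x_t)$ and apply (2) to $\alpha(z_j)$. The first inner product is constant along $\omega_j$, and the second is linear. The mean is again $\tilde O(\sigma^2d^{-(k-2)/2})$.
- Up to $\tilde O(\sigma^3)$, the unbalanced terms of $\nabla^2f[I_1,I_2]$ are multiples of $(\alpha\beta)(z_j)$ or $z_j\alpha(z_j)$, with coefficient $\tilde O(\sqrt d\,\sigma^3)$. Both functions have mean zero. By (5), their contribution is $\tilde O(d^{1/4}\sigma^3)=\tilde O(\sigma^2r_0)$.

Including the balanced terms, the drift beyond the first item is $\tilde O(\sigma^2D)$ per round. This proves (4). ∎

Define

$$\hat\kappa(Q):=\kappa_0^{-1}d^{s/2}\kappa(Q/\sqrt d),\qquad\tilde K_{ij}:=\hat\kappa(\tilde Q_{ij}),\qquad S_i:=\operatorname{av}_j\tilde K_{ij}\omega_j,\qquad e:=N^{-1/2}\sum_j\theta_j^0.$$

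For $Q=\tilde O(1)$, both $\hat\kappa(Q)-Q^s$ and its derivative are $\tilde O(1/d)$. Exposing the initial vectors one at a time in the martingale inequality gives $\|e\|^2=1+\tilde O(d^{-1/2})$. Let $\bar a:=\mathbb EZ^s$ and $J_i:=S_i^0-\bar ar_0e$.

**Lemma 4.** *There is a constant $c_*>0$ such that, for distinct nodes $i,l$,*

$$J_i=\tilde O(r_0),\qquad S_i^t=\bar ar_0e+J_i+\tilde O(\delta r_0),\qquad\operatorname{av}_j\tilde K_{ij}^tJ_j=\tilde O(\delta r_0),$$

$$\operatorname{av}_j\tilde K_{ij}\tilde Q_{jl}=\tilde O(r_0),\qquad\operatorname{av}_j\tilde K_{ij}\tilde Q_{ij}=\tilde O(r_0),\qquad\operatorname{av}_j\tilde K_{ij}^t\tilde Q_{j*}^t=c_*\nu_0\frac t\tau+\tilde O(\delta\nu_0).$$

*Proof.* Apply Lemma 3(a) to $\hat\kappa(U^1)U^2$, with the same cutoff as above and probes $\omega_i$ and $\xi/\sqrt d$. This bounds $\langle S_i^0,\xi\rangle$ and $\langle S_i^t-S_i^0,\xi\rangle$. Since $\xi$ is independent, the norms obey the same bounds. This gives the first two claims. The fourth and fifth also follow from Lemma 3(a).

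The sixth follows from Lemmas 3(b) and 2(b), with $c_*=\psi_0\bar a\,\mathbb EZ^{k-1}$.

For the third, write $\operatorname{av}_j\tilde K_{ij}^0S_j^0=N^{-1}\sum_lw_l\theta_l^0$, where $w_l=\operatorname{av}_j\tilde K_{ij}^0\tilde K_{jl}^0$. We have $w_l=\bar a^2+\tilde O(\delta)$ for $l\ne i$, and $w_i=\tilde O(1)$. These coefficients are unchanged when any initial vector changes sign. Concentration over the signs shows that the sum is $\bar a^2r_0e+\tilde O(\delta r_0)$. Since $\operatorname{av}_j\tilde K_{ij}^0=\bar a+\tilde O(\delta)$, the claim holds at $t=0$. Lemma 2(a) extends it to all $t$. ∎

We now compare the interacting nodes with the solo runs. Define deterministic sequences by

$$a_t:=\mathbb E(Z+\nu_t^2)^s,\qquad r_{t+1}:=(1+a_t/\tau)r_t,\qquad\nu_t:=d^{1/4}r_t.$$

Then $a_t\ge1$ and $a_t\asymp(1+\nu_t)^{2s}$. Let $t_1$ be the first round with $\nu_t\ge L^2$. We have $\tau\le t_1=O(\tau L)$ and $\nu_{t_1}\le2L^2$. Set

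$$\Delta_i:=\theta_i-\omega_i,\qquad Y_{il}:=\sqrt d\langle\Delta_i,\omega_l\rangle,\qquad K_{ij}:=\hat\kappa(\sqrt d\,q_{ij}),\qquad H_i:=\operatorname{av}_jK_{ij}\theta_j.$$

Thus $\lambda F_i=P_{\theta_i}H_i/\tau$.

**Lemma 5.** *Suppose that, before a stopping time $t^\dagger\le t_1$, we have $\Delta_i^t=\tilde O(r_t)$ and $Y_{il}^t=\tilde O(\nu_t)$ for all $l\ne i$, including $l=*$. Then, for $t\le t^\dagger$,*

$$\Delta_i^t=\frac1\tau\sum_{t'<t}H_i^{t'}+\tilde O(\delta r_t),\qquad Y_{il}^t=\frac{\sqrt d}\tau\sum_{t'<t}\langle H_i^{t'},\omega_l^{t'}\rangle+\tilde O(\delta\nu_t).$$

*Proof.* We drop time indices. The hypotheses give $\sqrt d\,q_{ij}-\tilde Q_{ij}=\tilde O(\nu)$. Lemmas 2(c) and 4 then give $H_i=\tilde O(r)$ and $\langle H_i,\theta_i\rangle=\tilde O(d^{-1/4}r)$.

Adding $u_i$ to a supervised update changes the normalized result by $u_i+\tilde O(\sigma\|u_i\|)$. By Lemma 1(c), this change is $H_i/\tau+\tilde O(d^{-1/4}r/\tau)$. Its inner product with $\sqrt d\,\omega_l^+$ is $\sqrt d\langle H_i,\omega_l\rangle/\tau+\tilde O(\delta\nu/\tau)$, because $\langle\theta_i,\omega_l\rangle=\tilde O(d^{-1/2})$.

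It remains to compare the supervised updates at $\theta_i$ and $\omega_i$. Regularity and Lemma 1(a) give

$$v(\theta_i)-v(\omega_i)=\tilde O(\sigma r),\qquad\mathbb E_t[v(\theta_i)-v(\omega_i)]=\tilde O(\gamma d^{-(k-2)/2}d^{-1/4}r).$$

The normalization terms differ by $\tilde O(\sigma^2r)$. Summing and applying the martingale inequality proves the first claim.

For the second claim, subtract the two versions of (3), with $b=\omega_l$. The differences of $I_1$ and of $I_2$ are $\tilde O(\sigma r)$, and normalization contributes $\tilde O(\sigma^2\nu)$. The mean difference of $I_1$ is $\tilde O(\gamma d^{-(k-2)/2}\nu)=\tilde O(\nu_0\nu/\tau)$.

For the mean difference of $I_2$, integrate out the label. Then apply (2) with $n=1$ to $\alpha(b\cdot x)$ and $\beta(b\cdot x)$. Differentiating along $b$ gives the bound

$$C\sqrt d\,\sigma^2\Big(|\langle\Delta_i,b\rangle|+\big(|\langle\omega_i,b\rangle|+|\langle\theta^*,b\rangle|+d^{-1}\big)\|\Delta_i\|\Big)=\tilde O(\sigma^2\nu).$$

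All these errors sum to $\tilde O(\delta\nu_t)$. ∎

**Lemma 6.** *At round $t_1$, with $r=r_{t_1}$, w.o.p. all distinct nodes $i,j$ satisfy*

$$q_{ij}=(1+o(1))r^2,\qquad c\,d^{-1/4}r\le m_i\le C\,d^{-1/4}r.$$

*Proof.* Define

$$E_i^t:=\Delta_i^t-(r_t-r_0)e-\frac t\tau J_i,\qquad f_t:=\max\Big\{\max_id^{1/4}\|E_i^t\|,\ \max_{l\ne*}\operatorname{rms}_iY_{il}^t\Big\}.$$

Stop at $t_1$, or at the first failure of

$$f_t\le\delta^{1/3}\nu_t,\qquad|Y_{il}|\le\delta^{1/3}\nu_t\ \ (l\ne i,*),\qquad|Y_{i*}|\le L\nu_t.\tag{6}$$

These bounds hold at $t=0$, and they imply the hypotheses of Lemma 5. We will strictly improve each of them up to the stopping time.

*Step 1: the weights.* Put $\zeta_{ij}:=\sqrt d\,q_{ij}-\tilde Q_{ij}-\nu^2$ and $\zeta_i:=\operatorname{rms}_j\zeta_{ij}$. Since $d^{1/4}\Delta_i=\nu e+d^{1/4}E_i+\tilde O(\nu_0)$, we have

$$|\zeta_{ij}|\le|Y_{ij}|+|Y_{ji}|+3\nu f+\tilde O(\delta\nu)\le1.$$

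Lemma 2(c) gives $\operatorname{rms}_jY_{ij}=\tilde O(\sqrt\delta\,\nu)$ for every $i$. Therefore

$$\zeta_i\le(1+3\nu)f+\tilde O(\sqrt\delta\,\nu),\qquad\operatorname{rms}_i\zeta_i\le3\nu f+\tilde O(\sqrt\delta\,\nu).\tag{7}$$

Let $\bar K_{ij}:=\hat\kappa(\tilde Q_{ij}+\nu^2)$. Lemma 2(b) gives

$$\operatorname{av}_j\bar K_{ij}=a_t+\tilde O(\delta),\qquad\operatorname{av}_j(\bar K_{ij}-\tilde K_{ij})\tilde Q_{jl}=\tilde O(\delta\nu).\tag{8}$$

It also bounds every fixed empirical moment of the $\tilde Q$'s by a constant. The mean value theorem and Cauchy–Schwarz then give

$$\operatorname{av}_j|K_{ij}-\bar K_{ij}|\,w_j\le Ca_t(1+\nu)^{-2}\zeta_i\qquad\text{for }w_j=1\text{ or }w_j=|\tilde Q_{jl}|.\tag{9}$$

*Step 2: the vectors.* Decompose

$$H_i=S_i+\operatorname{av}_j(K_{ij}-\tilde K_{ij})\omega_j+\operatorname{av}_j\bar K_{ij}\Delta_j+\operatorname{av}_j(K_{ij}-\bar K_{ij})\Delta_j.$$

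The second term is $\tilde O(\sqrt\delta\,r)$ by Lemma 2(c). By (7) and (9), the norm of the fourth, multiplied by $d^{1/4}$, is at most $Ca_t\min(\nu,1)f+\tilde O(\sqrt\delta\,\nu)$.

Both $\bar K_{ij}-\tilde K_{ij}$ and $a_t-\bar a$ are $\tilde O(\nu^2)$, and $\nu^2r_0=\tilde O(\delta r)$. By Lemma 4 and (8), the first and third terms therefore sum to

$$a_tre+J_i+\operatorname{av}_j\bar K_{ij}E_j+\tilde O(\delta r).$$

Put $\hat a_t:=a_t(1+C\min(\nu_t,1))$. Since $\sum_{t'<t}a_{t'}r_{t'}/\tau=r_t-r_0$, Lemma 5 yields

$$d^{1/4}\|E_i^t\|\le\frac1\tau\sum_{t'<t}\hat a_{t'}f_{t'}+\tilde O(\sqrt\delta\,\nu_t).\tag{10}$$

*Step 3: the overlaps with solo runs.* For $l\ne i$, including $l=*$, (8) gives

$$\sqrt d\langle H_i,\omega_l\rangle=\operatorname{av}_j\tilde K_{ij}\tilde Q_{jl}+\operatorname{av}_j\bar K_{ij}Y_{jl}+\operatorname{av}_j(K_{ij}-\bar K_{ij})(\tilde Q_{jl}+Y_{jl})+\tilde O(\delta\nu).\tag{11}$$

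The omitted term $j=l$ is $\tilde O(\sqrt d/N)=\tilde O(\nu_0^2)$ and is included in the error.

Let $l\ne*$. The first term is $\tilde O(\delta\nu)$ by Lemma 4. The matrix $\bar K/N$, with zero diagonal, is symmetric and nonnegative. Its operator norm is therefore at most its largest row sum, $a_t+\tilde O(\delta)$.

Take $\operatorname{rms}_i$ in (11), and use (9) and the second bound in (7). By Lemma 5, $\operatorname{rms}_iY_{il}^t$ is also bounded by the right side of (10). Hence so is $f_t$.

We have $\sum_{t<t_1}a_t\min(\nu_t,1)/\tau=O(\log L)$, and thus

$$\prod_{t'\le t''<t}(1+\hat a_{t''}/\tau)\le L^C\nu_t/\nu_{t'}.$$

The discrete Gronwall inequality gives $f_t=\tilde O(\sqrt\delta\,\nu_t)$. For $l\ne*$, Cauchy–Schwarz now bounds (11) by $\tilde O(\sqrt\delta\,\nu)$ for each $i$. Lemma 5 then gives $Y_{il}=\tilde O(\sqrt\delta\,\nu)$.

*Step 4: the signal.* For $l=*$, Lemma 4 turns the right side of (11) into

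$$c_*\nu_0t/\tau+\operatorname{av}_j\bar K_{ij}Y_{j*}+\tilde O(\sqrt\delta\,\nu).$$

Define $w_0=0$ and $w_{t+1}=(1+a_t/\tau)w_t+c_*\nu_0t/\tau^2$. Then

$$\frac{w_t}{\nu_t}=c_*\sum_{t'<t}\frac{t'}{\tau^2}\,\frac{\nu_0}{\nu_{t'+1}}.$$

This ratio is at most $C$, because $\nu_{t'}\ge\nu_0(1+1/\tau)^{t'}$. For $t\ge\tau$ it is at least $c$, because $\nu_{t'+1}\le C\nu_0$ for $t'\le\tau$. The same Gronwall argument gives $\max_i|Y_{i*}^t-w_t|=\tilde O(\sqrt\delta\,\nu_t)$.

Every bound in (6) has been strictly improved, so w.o.p. they hold through $t_1$. At that round, $\sqrt d\,q_{ij}=\nu^2+O(L)$ and $\sqrt d\,m_i=w_{t_1}+O(L)$, with $w_{t_1}\asymp\nu\asymp L^2$. ∎

### C.2 Lemmas and Proofs for the Synchronization Stage

Once nodes align, their coupling can act many times within $\tau$ rounds, and the perturbation argument above no longer applies. We instead use the symmetry of the coupling.

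**Lemma 7.** *Let $(V_a^t)_a$ be an adapted family of at most $N^2$ variables, bounded by a constant. Let $d^{-1/2}\le\underline V\le\overline V$ and $0\le\varrho\le1/\tau$, and put $\Lambda_t:=\min\{\underline V\exp(\varrho(t-t_0)),\overline V\}$.*

*Suppose $\min_aV_a^{t_0}\ge\underline V$. Suppose also that, before a stopping time $t^\dagger\le T$, we have $\min_aV_a^t\ge\Lambda_t/2$ and*

$$V_a^+-V_a=\sum_{a'}A_{aa'}(V_{a'}-V_a)+D_a,$$

*where the following conditions hold.*

1. *The matrix $A$ is symmetric, nonnegative and determined before the round, and has row sums $O(\lambda)$.*
2. *We have $D_a=\tilde O(\gamma+\lambda)$.*
3. *Whenever $V_a\le\overline V$, we have $D_a\ge(2\varrho-\tilde O(\delta/T))V_a+\xi_a$, with $\mathbb E_t\xi_a=0$ and $\xi_a=\tilde O(\gamma)$.*

*Then w.o.p. $\min_aV_a^t\ge(1-1/L)\Lambda_t$ for $t_0\le t\le t^\dagger$.*

*Proof.* Let $n=L^3$ and $\Phi_t:=\sum_a(\Lambda_t/V_a^t)^n$. Stop this process at $t^\dagger$, and set it to zero if any of the $\tilde O$ bounds fails.

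Put $V_a':=V_a+\sum_{a'}A_{aa'}(V_{a'}-V_a)$. The map $V\mapsto V'$ is doubly stochastic, so convexity gives $\sum_a(V_a')^{-n}\le\sum_aV_a^{-n}$. Both $V_a'$ and $V_a^+$ equal $(1+\tilde O(\delta^2))V_a$.

An index with $V_a>\overline V$ therefore contributes at most $2$ to $\Phi_{t+1}$. For every other index,

$$\log(V_a^+/V_a')\ge\varrho+\xi_a/V_a'-\tilde O(\delta/T).$$

The variable $\xi_a/V_a'$ is centered and $\tilde O(\sigma)$. Hence

$$\mathbb E_t\Phi_{t+1}\le(1+1/T)\Phi_t+2N^2,$$

so $\mathbb E\Phi_t$ is polynomial in $d$. A violation of the conclusion forces $\Phi_t\ge\exp(L^2)$. Markov's inequality and a union bound finish the proof. ∎

To apply the lemma, write

$$\lambda F_i=\sum_jA_{ij}(\theta_j-\theta_i)+\mu_i\theta_i,\qquad A_{ij}:=\frac{\lambda\kappa(q_{ij})}N,\qquad\mu_i:=\sum_jA_{ij}(1-q_{ij})\ge0.$$

Cauchy–Schwarz gives $\|\lambda F_i\|^2\le C\lambda\mu_i$. Normalization therefore shrinks an updated vector by a relative amount at most $C\lambda\mu_i+\tilde O(\sigma^2)$.

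*Linear forms.* Suppose $V_i=\langle\theta_i,b\rangle\ge d^{-1/2}/2$ for all $i$, where $b$ is bounded and determined before the round. Conditions 1 and 2 of Lemma 7 hold, and Lemma 1 gives

$$D_i\ge\big(\tfrac12\mu_i-\tilde O(\delta/T)\big)V_i+\gamma\psi(m_i)\langle P_{\theta_i}\theta^*,b\rangle+\xi_i.\tag{12}$$

*Bilinear forms.* Suppose $V_{il}=\theta_i^\top M\theta_l\ge d^{-1/2}/2$ for all $i\ne l$, where $M$ is $\pm I$ plus a bounded symmetric matrix of rank at most one. Index the family by ordered pairs of distinct nodes. Moving one index at a time with the weights $A_{ij}$ defines a symmetric matrix, so conditions 1 and 2 again hold. Moreover,

$$D_{il}\ge\big(\tfrac12(\mu_i+\mu_l)-\tilde O(\delta/T)\big)V_{il}+D'_{il}+D'_{li}\pm\mathbb E_t\langle v_i,v_l\rangle+\xi_{il},\tag{13}$$

where

$$D'_{il}:=A_{il}(V_{ll}-V_{il})+\gamma\psi(m_i)(P_{\theta_i}\theta^*)^\top M\theta_l.$$

To check (13), expand the form before normalization. Apart from the negligible sampling error of Lemma 1(c), its second-order part is

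$$\pm\langle v_i,v_l\rangle+\tilde O\big(\gamma^2+\lambda(\mu_i+\mu_l)\big).$$

The last term is absorbed because $\lambda=\tilde O(\delta^2V_{il})$ and $\gamma^2=\sigma^2/d$. The fluctuation of $\langle v_i,v_l\rangle$ is $\tilde O(\sigma^2)=\tilde O(\gamma)$ and is included in $\xi_{il}$.

**Lemma 8.** *At round $t_2:=t_1+\lceil\tau L^2\rceil$, w.o.p. $\min_im_i\ge c\,d^{-1/4}$.*

*Proof.* Let $\hat e$ be the normalization of $\sum_j\theta_j^{t_1}$, and set $R_i:=\langle\theta_i,\hat e\rangle$. Lemma 6 gives $R_i^{t_1}=(1+o(1))r_{t_1}$ and $\langle\hat e,\theta^*\rangle\ge0$.

Put $\vartheta_t=(t-t_1)/(t_2-t_1)$, $u_-=c_1d^{-1/4}$ and $u_+=C_1d^{-1/4}$. Consider the four families

$$m_i-u_-R_i,\qquad(1+\vartheta_t)u_+R_i-m_i,\qquad q_{il},\qquad(2+\vartheta_t)R_iR_l-q_{il}.$$

For small $c_1$ and large $C_1$, they are all at least $d^{-1/2}$ at $t_1$.

We apply Lemma 7 with $t_0=t_1$ and $\underline V=d^{-1/2}$. For the third family, take $\overline V=1/2$ and $\varrho=c_2/\tau$, with $c_2$ small. For the others, take $\overline V=\underline V$ and $\varrho=0$. Stop at $t_2$, or when any family first falls below half its level $\Lambda_t$. Before that time,

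$$R_i\ge cd^{-1/4},\qquad0<m_i\le2u_+R_i,\qquad\tfrac12d^{-1/2}\le q_{il}\le3R_iR_l.$$

It follows that $\gamma\psi(m_i)m_i=\tilde O(\delta/T)$, so $P_{\theta_i}\theta^*$ may be replaced by $\theta^*$ in (12) and (13). Lemma 1(b) also gives $|\mathbb E_t\langle v_i,v_l\rangle|\le C\sigma^2q_{il}$. We now verify condition 3.

*First family.* The supervised drift is nonnegative.

*Second family.* The supervised drift is at least
$$-C\gamma u_+^{k-1}R_i\ge-\frac{Cu_+R_i}{\tau L^3}.$$
The increase of $\vartheta_t$ adds at least $u_+R_i/(2\tau L^2)$, which covers this loss.

*Third family.* After the replacement above, $D'_{il}$ and $D'_{li}$ are nonnegative. If $q_{il}\le1/2$, then every node makes an angle of at least $\pi/6$ with $\theta_i$ or with $\theta_l$. Since all $\kappa(q_{ij})\ge cd^{-s/2}$, we obtain $\mu_i+\mu_l\ge c/\tau$.

*Fourth family.* We have $A_{il}\le Cq_{il}/(\tau L^6)$. For $s\ge2$ this follows from $\kappa(q)\le Cq$, and for $s=0$ it follows from $N\ge dL^6$. The supervised drift is at least $-C\gamma u_+^kR_iR_l$. The negative contributions of $D'_{il}$, $D'_{li}$ and $\mathbb E_t\langle v_i,v_l\rangle$ are therefore $O(R_iR_l/(\tau L^3))$. The increase of $\vartheta_t$ adds at least $R_iR_l/(2\tau L^2)$, which covers them.

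By Lemma 7, w.o.p. the process does not stop early. At $t_2$, we have $3R_iR_l\ge q_{il}\ge0.49$. Since $R_l\le1$, this gives $R_i\ge1/7$, and hence $m_i\ge u_-/7$. ∎

### C.3 Proof of the Main Results

#### C.3.1 Proof of Theorem 1

*Proof.* Apply Lemma 7 from round $t_2$ to $V_i=m_i$. Take $\underline V=cd^{-1/4}$, as supplied by Lemma 8, and $\overline V=1-1/L$. Stop at $T$, or when the minimum first falls below $\Lambda_t/2$.

For $\underline V/2\le m_i\le\overline V$, the supervised drift in (12) is

$$\gamma\psi(m_i)(1-m_i^2)\ge c\gamma d^{-(k-2)/4}\frac{m_i}L=\frac{c\,m_i}{\tau L^4}.$$

We may thus take $\varrho=c/(2\tau L^4)$. The level $\Lambda_t$ reaches $\overline V$ within $O(\tau L^5)$ rounds, whereas $T-t_2\sim\tau L^6$. Hence w.o.p.

$$\min_im_i^T\ge(1-1/L)^2\ge1-2/L.\qquad∎$$

#### C.3.2 Proof of Theorem 2

*Proof.* Let $m=\langle\theta,\theta^*\rangle$ and $X=\sqrt d\,m$, and stop when $|X|>L^2$. Condition on the past. Write $z=\theta\cdot x$ and $\theta^*\cdot x=mz+\sqrt{1-m^2}\,w$, where $z,w$ are independent standard Gaussians. Put

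$$S:=\frac{\Gamma\sqrt d}{\sqrt{1+\Gamma^2d}},\qquad\zeta:=\frac{\|P_\theta x\|^2}d-1.$$

The variable $S\in[-1,1]$ depends only on $(z,y)$. The update is exactly

$$X^+=\frac{\sqrt{1-S^2}\,X+\sqrt{1-m^2}\,Sw}{\sqrt{1+S^2\zeta}}.$$

Kill the process, assigning $\exp(X)$ the value zero, unless $|z|,|w|\le L$ and $|\zeta|\le d^{-1/3}$. W.o.p. it is never killed. We may set $S=0$ when $|z|>L$. On survival,

$$X^+\le\sqrt{1-S^2}\,X+\sqrt{1-m^2}\,Sw+S^2.$$

Let $\mathbb E_0$ denote the law in which $y$ is an independent uniform sign. The true law has density $1+yg(\theta^*\cdot x)\le2$ with respect to it. For $|z|\le L$, the marginal density of $(z,y)$ is at least $1/2$, because $\mathbb E[g(\theta^*\cdot x)\mid z]=o(1)$.

Fix a large constant $b$. If $X\le2b+2$, then $\mathbb E_t\exp(X^+)\le C_b$.

If $X>2b+2$, then $X^+-X\le-bS^2+\sqrt{1-m^2}\,Sw$. Set $V:=\mathbb E_0[S^2\exp(-bS^2)]$. We use $\exp(a)\le1+a+a^2\exp|a|$, together with $1-\exp(-a)\ge a\exp(-a)$ for $a\ge0$. These give

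$$\mathbb E_t\exp(X^+-X)\le1-\tfrac b2V+CV+\big|\mathbb E_0[yS\exp(-bS^2)\,w\,g(\theta^*\cdot x)]\big|,$$

where $C$ does not depend on $b$.

Integrate by parts in $w$. Since $\|\mathbb E[g'(\theta^*\cdot x)\mid z]\|_2\le C|m|^{k-1}$, the last term is at most $C|m|^{k-1}\sqrt V$. Choosing $b\ge2C+2$ makes the right side at most $1+C'm^{2k-2}$.

In both cases,

$$\mathbb E_t\exp(X^+)\le\big(1+C'L^{4k-4}d^{-(k-1)}\big)\exp(X)+C_b.$$

Initially $\mathbb E\exp(X)=O(1)$. For $t\le d^{k-1}/L^{4k}$, the stopped expectation is therefore polynomial in $d$. Markov's inequality shows that w.o.p. the process does not exit above $L^2$. Replacing $(\theta^*,g(z))$ by $(-\theta^*,g(-z))$ excludes an exit below $-L^2$. ∎

#### C.3.3 Proof of Corollary 1

*Proof.* Theorem 1 gives $\|\theta_i-\theta^*\|=O(L^{-1/2})$. By regularity, $\mathbb E|g(\theta_i\cdot x)-g(\theta^*\cdot x)|=O(L^{-1/2})$. Since $p$ and $g$ have the same sign, this proves the first part.

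For large $d$, we have $T\le d^{k-1}/L^{4k}$, so Theorem 2 applies to all the solo models simultaneously. For any $\varphi$ with $|\varphi|\le1$, the Hermite expansion gives

$$|\mathbb E[g(\theta^*\cdot x)\varphi(\theta\cdot x)]|\le|\langle\theta,\theta^*\rangle|^k=o(1).$$

Taking $\varphi$ to be the decision rule gives error $1/2-o(1)$. Taking $\varphi=p$ shows that every convex combination $\bar p$ satisfies

$$\mathbb E|\bar p-g|\ge\mathbb E[(g-\bar p)g]=\mathbb Eg^2-o(1).\qquad∎$$

### C.4 Verification of the Examples

Odd links satisfying Assumption 1 exist for every odd $k$. Take the $k$-th derivative of an even, nonnegative smooth bump function, divide it by the Gaussian density, and rescale it into $[-1,1]$. Integration by parts shows that the result has exponent $k$.

For odd $g$, let $\psi_g(q):=\mathbb E[g'(Z)g'(Z_q)]$. This is a series in even powers of $q$ with nonnegative coefficients, and its first nonzero term has degree $k-1$.

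In case (E1), $\alpha=\chi=g'$, so $\psi=\kappa=\psi_g$.

In case (E2), $\alpha=\chi=bg'$, so $\psi=b\psi_g$. Since $\|p'-bg'\|_2=O(b^3)$, we have $\kappa(q)=b^2\psi_g(q)+O(b^4q^{k-1})$. Thus Assumption 3 holds with $s=k-1$ for small $b$.

In case (E3), $\alpha=bk\,\mathrm{He}_{k-1}$, so $\psi(q)=bk\,\mathbb E[g\,\mathrm{He}_k]q^{k-1}$. Also $b\,\mathbb E[p\,\mathrm{He}_k]>0$, because $a\tanh a>0$ for $a\ne0$. For KL distillation, $\kappa(q)=bk\,\mathbb E[p\,\mathrm{He}_k]q^{k-1}$. For squared distillation, $\kappa$ is a series in even powers with nonnegative coefficients, and its coefficient of $q^{k-1}$ is positive. Assumption 3 holds for both choices.
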